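# Bias correction at linear boundaries with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear boundary with $p$ coefficients is to be estimated from $n$ independent observations lying below it. The covariates are sub-exponential and well conditioned. The conditional density of the distance to the boundary is bounded away from zero at the boundary and has Hölder smoothness $s$ in that distance, but it may depend on the covariates in any way. For $2\le p\le cn/\log^2n$ we show that the minimax error, in probability, for a single coefficient or contrast is of order $p^{1/2}/n+(p/n)^{1+s}$, up to a logarithmic factor in the second term only. Thus the bias of the linear programming estimator can be reduced to the level of the unavoidable stochastic error until $p$ reaches about $n^{2s/(2s+1)}$, and no further. Below that threshold we also obtain asymptotically exact normal confidence intervals, whose length exceeds the optimal order by an arbitrarily slowly diverging factor. The correction translates a pilot boundary into the data, and then estimates the root of the resulting equation almost without bias.

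*Key words and phrases.* Bias estimation, frontier estimation, growing dimension, heteroscedasticity, minimax rate, nonregular regression, translation, $U$-statistic.

## 1. Introduction

When the endpoint of a univariate distribution is estimated by the largest observation, bias and standard deviation have the same order. Bias correction then changes only a constant, and its accuracy affects only second-order terms. Hall and Park (2002) showed that, for a twice differentiable density, the bias can be estimated with relative error $n^{-2/5}$ and no better. In their simulations this refinement brought no gain over a cruder correction. We show that matters are different when the boundary depends on many covariates. There the accuracy of bias correction decides the rate of convergence.

We observe $n$ independent copies of $(X,Y)$, where
$$Y=X^\top\theta-U,\qquad U\ge0,\qquad \theta\in\mathbb R^p. \tag{1.1}$$
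This is the deterministic frontier model of productivity analysis, in which $U$ represents inefficiency. We assume that $X$ is sub-exponential and well conditioned, and that the density of $U$ given $X$ is bounded below at the origin and has smoothness $s$. Both distributions are unknown. No regularity is required of the dependence of $U$ on $X$.

The classical linear programming estimator has Euclidean error $O_p(p/n)$. Spread evenly, this would give an error $p^{1/2}/n$ in each direction. It is not spread evenly: for a Gaussian design with independent errors, the intercept alone is too small by at least a multiple of $p/(n\log n)$. Our main result is that, for $2\le p\le cn/\log^2n$, the best attainable error in any prescribed direction is
$$\frac{p^{1/2}}{n}+\Bigl(\frac pn\Bigr)^{1+s}, \tag{1.2}$$
up to a power of $\log n$ in the second term. The two terms balance at $p=n^{2s/(2s+1)}$. For the smoothness studied by Hall and Park this is $p=n^{4/5}$, which is where the required relative accuracy $p^{-1/2}$ meets their $n^{-2/5}$. A consequence is that mean inefficiency can be estimated as well as if the frontier were known until $p$ reaches $n^{(2s+1)/(2s+2)}$, and cannot be estimated root-$n$ consistently beyond that point, again up to logarithms.

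Our construction, given in Section 2, starts from the two devices of Hall and Park. One is an empirical translation in the argument of a kernel. The other is translation of a pilot boundary into the data. The new difficulty is that the pilot's error is a $p$-vector which cannot be estimated with small relative error, so that any nonlinear use of an estimate of it creates fresh bias. Results are stated in Section 3 and proved in Section 4.

The linear programming estimator goes back to Aigner and Chu (1968). For fixed $p$, its limit theory and that of related estimators was developed by Smith (1994), Knight (2001) and Chernozhukov (2005). Efficiency was treated by Hirano and Porter (2003) and Chernozhukov and Hong (2004), and subsampling by Chernozhukov and Fernández-Val (2011). For growing $p$, Yi and Neykov (2024) gave upper and lower bounds on Euclidean error under uniform noise. We know of no earlier determination of the rate for a single coefficient when $p$ grows.

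Square-root gains from bias correction are known for integrals of nonparametric boundaries; see Gayraud (1997), Baldin and Reiß (2016), Reiß and Selk (2017) and Last and Molchanov (2022). The last three papers use an envelope that lies inside the support, and take the intensity at the boundary to be known or constant. Here the fitted hyperplane crosses the true one, and the intensity is an unknown function of $p$ variables. In regular models, bias removal by higher-order $U$-statistics or by expansions on split samples has been studied by Robins, Li, Tchetgen and van der Vaart (2008) and Koltchinskii and Li (2023). We borrow from these ideas, and from the use of unbiased polynomial estimators and moment matching by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

## 2. Many covariates: Bias correction by translation

**2.1. Basic estimator.** The linear programming estimator $\tilde\theta$ is any measurable solution of
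$$\text{minimize }\ \sum_iX_i^\top t\quad\text{subject to}\quad X_i^\top t\ge Y_i\ \text{ for all }i. \tag{2.1}$$
A solution exists, since $\theta$ is feasible and the objective is at least $\sum_iY_i$.

To correct it, divide the data into three parts of size $N=\lfloor n/3\rfloor$, and compute $\tilde\theta$ from the first. Given a bandwidth $h$, put
$$w=(\tilde\theta-\theta)/h,\qquad H=h\log^2n,\qquad D=\bigl\lceil\{\log(nh)\}^{3/2}\bigr\rceil .$$
An observation from either of the other parts has residual
$$R=X^\top\tilde\theta-Y=U+hX^\top w .$$
Thus each residual distribution is translated by its own unknown amount. We aim to estimate $w$.

**2.2. An estimating equation.** Fix an integer $m\ge0$, and define
$$K(u)=\frac1{(m+1)!}\frac{d^{m+1}}{du^{m+1}}\bigl(u^{m+1}e^{-u}\bigr),\qquad u\in\mathbb R .$$
Then $K(0)=1$ and $\int_0^\infty u^jK(u)\,du=0$ for $0\le j\le m$. Put
$$W=-h^{-1}XK(R/h),\qquad \mu=E(W),$$
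where expectations are conditional on $\tilde\theta$. If the conditional density of $R$ were a polynomial $\pi$ to the right of its endpoint, the vanishing moments would give
$$E(W\mid X)=X\int_0^{X^\top w}K(t)\pi(ht)\,dt .$$

To learn $\pi$, we translate the pilot boundary to depths between $H$ and $2H$ and extrapolate back. Let $L(t,y)$ be the reproducing kernel of the polynomials of degree at most $m$ in $L^2[1,2]$, set to zero for $t\notin[1,2]$. Then $\int L(t,y)\pi(t)\,dt=\pi(y)$ for every such polynomial and every real $y$. Define functions $A_j$ of $R$ by
$$H^{-1}\int_0^zK(t)L(R/H,ht/H)\,dt=\sum_{j\ge1}A_jz^j, \tag{2.2}$$
and multilinear maps $T_j$ by
$$T_j[u_1,\dots,u_j]=E\Bigl(A_jX\prod_{l=1}^jX^\top u_l\Bigr). \tag{2.3}$$
We shall show that
$$\mu\approx\sum_{j\ge1}T_j[w,\dots,w]. \tag{2.4}$$
Every coefficient in (2.4) is the mean of an observable quantity, so no smoothing over $X$ is needed.

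**2.3. Solving the equation without bias.** For a small constant $\eta>0$, put $M_1=I-\eta T_1$ and $M_j=-\eta T_j$ for $j\ge2$. Then (2.4) reads $w\approx\eta\mu+\sum_jM_j[w,\dots,w]$. Repeated substitution gives the classical expansion of the root over ordered rooted trees $\tau$. For the tree with one vertex, let $F_\tau(y)=\eta y$. If the root of $\tau$ carries subtrees $\tau_1,\dots,\tau_j$, let
$$F_\tau(y)=M_j[F_{\tau_1}(y),\dots,F_{\tau_j}(y)]. \tag{2.5}$$
Write $|\tau|$ for the number of vertices.

Divide the third part of the data into $D$ blocks of size $\lfloor N/D\rfloor$. For each tree with $|\tau|\le D$, number its vertices in any fixed order. Define $\hat F_\tau$ by (2.5), replacing the expectation (2.3) at the $k$th vertex by the average over the $k$th block. Then
$$\hat S=\sum_{|\tau|\le D}\hat F_\tau\qquad\text{is unbiased for}\qquad S=\sum_{|\tau|\le D}F_\tau .$$
Both are polynomial maps of degree at most $D$.

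Finally, let $W_1,\dots,W_N$ be the values of $W$ in the second part of the data. Given a polynomial $Q$, define $\mathcal UQ$ by replacing each monomial $y_{k_1}\cdots y_{k_l}$ by the average of $W_{i_1k_1}\cdots W_{i_lk_l}$ over distinct $i_1,\dots,i_l$. This is the $U$-statistic that estimates $Q(\mu)$. The bias-corrected estimator is
$$\hat\theta=\tilde\theta-h\,\mathcal U\hat S. \tag{2.6}$$
It does not depend on the contrast to be estimated. Direct evaluation takes $n^{O(D)}$ operations; we study its statistical accuracy only.

## 3. Theoretical properties

Fix $s>0$ and $B\ge4$. Assume that, for every unit vector $a$,
$$E(a^\top X)^2\ge B^{-1},\qquad E\exp(|a^\top X|/B)\le2 .$$
Assume too that, given $X=x$, the law of $U$ restricted to $[0,1]$ has a density $f(\cdot\mid x)$ with $f(0\mid x)\ge B^{-1}$ and with $C^s[0,1]$ norm at most $B$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and the last is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. We refer to these assumptions as (C).

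Conditions (C) do not restrict the upper tail of $U$. They do exclude sparse designs, such as indicators of many small groups. The *Gaussian design*, $X=(1,Z^\top)^\top$ with $Z\sim N(0,I_{p-1})$, satisfies the conditions on $X$.

In (2.6) we take $\eta=1/(8B^3)$ and any $m\ge s-1$, so only an upper bound for $s$ is needed. The positive constants $c$, $C$, $C_0$ and $n_0$ depend only on $s$, $B$ and $m$.

**3.1. The uncorrected estimator.**

**Theorem 3.1.** *Assume* (C), *and let $\tilde\theta$ be computed from $n$ observations.*

(i) *For $0<u\le c$, we have $P(|\tilde\theta-\theta|>u)\le C\{p/(nu)\}^{1/2}$.*

(ii) *Suppose the design is Gaussian, $U$ is independent of $X$, and $\log^2n\le p=o(n/\log^2n)$. Then $\tilde\theta_1-\theta_1\le-cp/(n\log n)$ with probability tending to $1$.*

**3.2. The corrected estimator.**

**Theorem 3.2.** *Assume* (C), *$n\ge n_0$ and $C_0p/n\le h\le c/\log^2n$. For every unit vector $a$ and every $t>0$,*
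$$P\Bigl[|a^\top(\hat\theta-\theta)|>t\bigl\{(h/n)^{1/2}+h^{1+s}\log^{2s}n\bigr\}\Bigr]\le\frac C{t^2}+C\Bigl(\frac p{nh}\Bigr)^{1/2}.$$

Taking $h$ to be a large constant multiple of $p/n$ gives (1.2). A slightly larger bandwidth gives a normal limit. Put
$$J=E\{f(0\mid X)XX^\top\},\qquad\|K\|^2=\int_0^\infty K^2,$$
and let $\hat G$ be the matrix of the linear part of $\hat S$. Define
$$\hat\sigma^2=\|K\|^2\,|a^\top\hat Ga|\,h/N .$$

**Theorem 3.3.** *Let $p$, $h$, the unit vector $a$ and the distribution of the data depend on $n$, subject to* (C). *If $nh/p\to\infty$ and $nh^{1+2s}\log^{4s}n\to0$, then $a^\top\hat Ga-a^\top J^{-1}a\to0$ in probability, and*
$$a^\top(\hat\theta-\theta)/\hat\sigma\to N(0,1)$$
*in distribution.*

Such bandwidths exist whenever $p=o\{(n/\log^2n)^{2s/(2s+1)}\}$. The resulting confidence intervals have asymptotically correct coverage, uniformly under (C). Their length is of order $(nh/p)^{1/2}\,p^{1/2}/n$, and the first factor may diverge as slowly as we please.

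**3.3. Lower bounds.** In the next theorem the design is known, $T$ is any estimator, and the suprema are over $\theta$ and over error laws satisfying (C).

**Theorem 3.4.** *Suppose the design is Gaussian, $2\le p\le n$, and $a$ is a unit vector.*

(i) *If $a_1=0$, then*
$$\sup P\bigl\{|T-a^\top\theta|\ge(p-1)^{1/2}/(50n)\bigr\}\ge1/3 .$$
*This remains true when $U$ is known to be uniform on $[0,1]$ and independent of $X$.*

(ii) *If $n\ge n_0$ and $p\ge\log^2n$, then*
$$\sup P\bigl\{|T-a^\top\theta|\ge c(p/n)^{1+s}(\log n)^{-5s-8}\bigr\}\ge1/3 .$$
*For the intercept, this remains true when $U$ is known to be independent of $X$.*

The reason for (ii) is that the unknown slopes act on the observations nearest the boundary like independent measurement errors. These conceal a displacement of the boundary when it is offset by a smooth change in the density.

Let $r_{n,p}$ be the infimum of those $r$ for which some estimator satisfies $P(|T-a^\top\theta|\ge r)\le1/4$ for all $\theta$ and all distributions obeying (C). Since (C) is invariant under rotation, $r_{n,p}$ does not depend on the unit vector $a$.

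**Corollary 3.5.** *For $n\ge n_0$ and $2\le p\le cn/\log^2n$,*
$$c\Bigl\{\frac{p^{1/2}}n+\Bigl(\frac pn\Bigr)^{1+s}(\log n)^{-5s-8}\Bigr\}\le r_{n,p}\le C\Bigl\{\frac{p^{1/2}}n+\Bigl(\frac pn\Bigr)^{1+s}(\log n)^{2s}\Bigr\}.$$
*Within this range, $r_{n,p}\asymp p^{1/2}/n$ if $p\le(n/\log^2n)^{2s/(2s+1)}$, and $nr_{n,p}/p^{1/2}\to\infty$ if $p\ge n^{2s/(2s+1)}\log^{17}n$.*

**3.4. Mean inefficiency.** If the frontier were known, $E(U)$ would be estimated by $\bar U=n^{-1}\sum_iU_i$.

**Corollary 3.6.** *Assume* (C). *If $p=o(n^{(2s+1)/(2s+2)}/\log^2n)$, there is an estimator equal to $\bar U+o_p(n^{-1/2})$. If $n^{(2s+1)/(2s+2)}\log^9n\le p\le n$, no estimator of $E(U)$ is uniformly root-$n$ consistent, even for the Gaussian design with $U\le3$ independent of $X$.*

## 4. Technical details

We use two standard facts.

(F1) For $k$ independent, identically distributed points in $\mathbb R^p$, the expected supremum over half-spaces of the absolute difference between empirical and true probabilities is at most $C(p/k)^{1/2}$ [Vershynin (2018), Theorem 8.3.23].

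(F2) If $k\le q/16$, a $k\times q$ standard Gaussian matrix has smallest singular value at least $q^{1/2}/2$, with probability at least $1-e^{-q/32}$ [Davidson and Szarek (2001), Theorem II.13].

**4.1. Proof of Theorem 3.1.** Put $v=\tilde\theta-\theta$. By (2.1), $\bar X^\top v\le0$ and $X_i^\top v\ge-U_i$ for all $i$.

The second and fourth moment bounds implied by (C) give $E|a^\top X|\ge3c_1$ for all unit $a$ and some $c_1>0$. If $E(a^\top X)\le c_1$, the negative part of $a^\top X$ therefore has mean at least $c_1$. The Paley–Zygmund inequality then gives
$$P(a^\top X\le-c_1/2)\ge c_2>0. \tag{4.1}$$
Except with probability $Cp/n$ we have $|\bar X-EX|\le c_1$, and then (4.1) applies to the half-space with $a=v/|v|$.

For small $u$ we have $u/(2B)\le P(U\le u\mid X)\le Bu$. So, except with probability $C/(nu)$, at least $nu/(4B)$ observations have $U_i\le u$. Given their indices, their covariates are independent, with a common law that is at least $(2B^2)^{-1}$ times the law of $X$. By (F1), except with probability $C\{p/(nu)\}^{1/2}$, one of them lies in each half-space of probability at least $c_2$. For such an observation, $-u\le X_i^\top v\le-c_1|v|/2$. Rescaling $u$ proves (i), the bound being trivial when $nu\le p$.

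For (ii), put $b=c_3p/(n\log n)$ with $c_3$ small, and let $\mathcal I=\{i:U_i\le2b\}$. With probability tending to 1, $|\mathcal I|\le4Bnb$. By (F2), the shortest solution $u$ of the equations $Z_i^\top u=b$, $i\in\mathcal I$, then satisfies
$$|u|^2\le4|\mathcal I|b^2/(p-1)\le b^2/(4\log n)$$
with probability tending to 1. The other $Z_i$ are independent of $u$, so all of them satisfy $Z_i^\top u\ge-b$, except with probability $1/n$. Hence $\theta+(-b,u^\top)^\top$ is feasible in (2.1). Optimality gives $v_1\le-b+|\bar Z|(|u|+|v|)$. The last term is $o_p(b)$, because $|\bar Z|=o_p(1/\log n)$ and $|v|=O_p(p/n)$. ∎

**4.2. Proof of Theorem 3.2.** We condition on $\tilde\theta$ and assume that $|w|\le\varepsilon_0$, a small constant. By Theorem 3.1(i), this fails with probability at most $C\{p/(nh)\}^{1/2}$. We take $c$ small and $C_0,n_0$ large as required, so that $H$ and $(p+D)/(nh)$ are small. Multilinear maps are extended to $\mathbb C^p$ and given the operator norm. Put $s'=\min(s,1)$.

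**Lemma 4.1.** (a) *For real unit $a$ and $k=2,4$, we have $E(a^\top W)^k\le Ch^{1-k}$. Moreover,*
$$hE(a^\top W)^2=\|K\|^2a^\top Ja+O(|w|+h^{s'}).$$

(b) *There is $C_1\ge1$, not depending on $\varepsilon_0\le1$, such that for complex unit vectors $a,u_1,\dots,u_j$,*
$$\|T_j\|\le C_1^j,\qquad E\Bigl|A_j\,a^\top X\prod_lX^\top u_l\Bigr|^2\le C_1^{2j}/H .$$

(c) *We have $\|T_1-J\|\le CH^{s'}$ and $\bigl|\mu-\sum_jT_j[w,\dots,w]\bigr|\le CH^s$.*

*Proof.* Write $z=X^\top w$. By (C), the $L^k$ norm of $a^\top X$ is at most $Ck$ for complex unit $a$. For small $\varepsilon_0$ we also have $Ee^{20|z|}\le2$, which controls the exponential factors below.

For $u\ge0$ we have $|K(u+z)|\le Ce^{-u/2}e^{2|z|}$. Separating the event $U>1$ gives, for $k=1,2,4$,
$$h^{-1}E\{K(R/h)^k\mid X\}=\int_0^{1/h}K(u+z)^kf(hu\mid X)\,du+O(h^se^{2k|z|}). \tag{4.2}$$
Part (a) follows, since $|f(hu\mid X)-f(0\mid X)|\le C(hu)^{s'}$ and $\int_0^\infty K(u+z)^2du=\|K\|^2-\int_0^zK^2$.

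For (b), the integrand in (2.2) is $e^{-t}$ times a polynomial with bounded degree and coefficients. Hence
$$|A_j|\le C^j(j!\,H)^{-1}I(H\le R\le2H).$$
Considering separately the cases $h|z|\le1/2$ and $h|z|>1/2$, we find
$$P(H\le R\le2H\mid X)\le CH(1+|z|). \tag{4.3}$$
For $k=1,2$, Hölder's inequality bounds $E\{(1+|z|)|a^\top X|^k\prod_l|X^\top u_l|^k\}$ by $\{C(j+2)\}^{k(j+2)}$. Since $(j+2)^{j+2}\le C^jj!$, part (b) follows. The same bounds justify taking expectations of the series in (2.2) term by term, at $z=X^\top w$.

For (c), let $P_X$ be the Taylor polynomial of $f(\cdot\mid X)$ at 0, of degree $\lceil s\rceil-1\le m$. In (4.2) with $k=1$, replace $f$ by $P_X$ and extend the integral to infinity. The vanishing moments of $K$ give
$$-h^{-1}E\{K(R/h)\mid X\}=\int_0^zK(t)P_X(ht-hz)\,dt+O(h^se^{2|z|}). \tag{4.4}$$

Now put $\phi(t)=H^{-1}E\{L(R/H,ht/H)\mid X\}$, and suppose $|t|\le|z|$. If $h|z|\le H$, then
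$$\phi(t)=\int_1^2L(y,ht/H)f(Hy-hz\mid X)\,dy=P_X(ht-hz)+O\{H^s(1+|z|)^m\}.$$
If $h|z|>H$, then $\phi(t)$ and $P_X(ht-hz)$ are both $O\{(1+|z|)^{m+1}\}$, by (4.3). In that case $|z|>\log^2n$, so that $1\le H^se^{|z|}$. In both cases, therefore,
$$|\phi(t)-P_X(ht-hz)|\le CH^se^{2|z|}. \tag{4.5}$$
Finally, $T_1=E\{\phi(0)XX^\top\}$ and $\sum_jT_j[w,\dots,w]=E(X\int_0^zK\phi)$. Testing against unit vectors and using (4.4) and (4.5) proves (c). ∎

**Lemma 4.2.** *There is a constant $b_0>0$ such that, for $y\in\mathbb C^p$ with $|y|\le b_0$ and for unit $a$,*
$$|S(y)|\le C,\qquad E\bigl|a^\top\{\hat S(y)-S(y)\}\bigr|^2\le C(nh)^{-1}(\log n)^{-1/2}. \tag{4.6}$$
*Furthermore, $|\mu|\le C(|w|+H^s)\le b_0/4$ and*
$$|S(\mu)-w|\le C\{H^s+(nh)^{-1}\}. \tag{4.7}$$
*For $|y|\le b_0/4$, the Jacobian matrix of $S$ satisfies*
$$\|S'(y)-J^{-1}\|\le C\{|y|+H^{s'}+(nh)^{-1}\}. \tag{4.8}$$

*Proof.* The eigenvalues of $J$ lie in $[B^{-2},2B^3]$, and $T_1$ is symmetric. By Lemma 4.1(c), $\|M_1\|\le1-3\gamma$, where $\gamma=1/(48B^5)$. Put $b_1=1-2\gamma$ and $b_j=(2C_1)^j$ for $j\ge2$. Choose $r_0>0$ with
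$$\sum_{j\ge2}jb_jr_0^{j-1}\le\gamma/4,$$
and put $b_0=\gamma r_0/4$. Then $(1+\gamma)\sum_{j\ge0}b_jr_0^j\le r_0$.

Give weight $b_j$ to a vertex with $j$ children, and let $b(\tau)$ be the product of the weights in $\tau$. Induction on the maximal height of the trees gives
$$\sum_\tau(1+\gamma)^{|\tau|}b(\tau)\le r_0. \tag{4.9}$$
For $|y|\le b_0$ we have $|F_\tau(y)|\le b(\tau)$. So $F=\sum_\tau F_\tau$ converges absolutely, $|F|$ and $|S|$ are at most $r_0$, and
$$|F-S|\le r_0(1+\gamma)^{-D}\le C/(nh).$$

Decomposing trees at the root shows that $F(y)=\eta y+\Gamma\{F(y)\}$, where $\Gamma(u)=\sum_jM_j[u,\dots,u]$. The map $\Gamma$ is $(1-\gamma)$-Lipschitz on the ball of radius $r_0$, which contains $w$. Lemma 4.1 gives the stated bound on $|\mu|$, and also $|w-\eta\mu-\Gamma(w)|\le CH^s$. Hence $|F(\mu)-w|\le CH^s/\gamma$, which proves (4.7).

The trees with one leaf are paths, so
$$S'(0)=\eta\sum_{k=0}^{D-1}M_1^k=(I-M_1^D)T_1^{-1}.$$
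Cauchy's estimate gives $\|S'(y)-S'(0)\|\le C|y|$ for $|y|\le b_0/4$. This proves (4.8).

It remains to bound the variance. Put $\delta^2=(\lfloor N/D\rfloor H)^{-1}$. Then $\delta^2\le C(nh)^{-1}(\log n)^{-1/2}$, and in particular $p\delta^2$ is small. We claim that, for any assignment of distinct blocks to the vertices and any complex unit $a$,
$$E|\hat F_\tau(y)|^2\le b(\tau)^2,\qquad\operatorname{var}\{a^\top\hat F_\tau(y)\}\le4C_1^2\delta^2|\tau|\,b(\tau)^2. \tag{4.10}$$
This is clear for one vertex. Otherwise write $\hat F_\tau(y)=\hat M_j[V_1,\dots,V_j]$, where $V_l=\hat F_{\tau_l}(y)$. The quantities $\hat M_j,V_1,\dots,V_j$ are independent. Given the $V_l$, the mean is $M_j[V_1,\dots,V_j]$. By Lemma 4.1(b), the conditional variance in any unit direction is at most $C_1^{2j}\delta^2\prod_l|V_l|^2$. Summing over coordinates gives the first bound in (4.10), because
$$\|M_j\|^2+C_1^{2j}p\delta^2\le b_j^2 .$$

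For the second bound, the expected conditional variance is at most $4C_1^2\delta^2b(\tau)^2$. As a function of $V_l$ alone, $a^\top M_j[V_1,\dots,V_j]$ is a linear form with norm at most $b_j\prod_{k\ne l}|V_k|$. The Efron–Stein inequality and the induction hypothesis therefore bound its variance by $4C_1^2\delta^2b(\tau)^2\sum_l|\tau_l|$. Adding the two contributions proves (4.10). Minkowski's inequality and (4.9) now give (4.6). ∎

The next lemma is what removes logarithms from the first term of (1.2). It requires only that the Euclidean error of a sample mean be smaller than a fixed radius.

**Lemma 4.3.** *Let $W_1,\dots,W_N$ be independent and identically distributed in $\mathbb R^p$, with mean $\mu$ and covariance at most $\sigma^2I$. Let $Q$ be a real polynomial of degree at most $D\le N/2$, and let $\zeta$ be uniform on the unit sphere of $\mathbb C^p$. If $\kappa=2\sigma^2(p+D)/(N\rho^2)\le1$, then*
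$$E(\mathcal UQ)^2\le E|Q(\mu+\rho\zeta)|^2,$$
$$E\{\mathcal UQ-Q(\mu)-\nabla Q(\mu)^\top(\bar W-\mu)\}^2\le\frac{2\sigma^2\kappa}N\,E|\nabla Q(\mu+\rho\zeta)|^2 .$$

*Proof.* Write $Q(\mu+y)=\sum_\alpha c_\alpha y^\alpha$. The part of degree $k$ corresponds to a symmetric $k$-linear form with squared Hilbert–Schmidt norm $\sum_{|\alpha|=k}c_\alpha^2\alpha!/k!$. By multilinearity, $\mathcal UQ$ is the sum of the $U$-statistics of these forms, evaluated at the $W_i-\mu$. These statistics are orthogonal, and the $k$th has mean square at most
$$\binom Nk^{-1}\sigma^{2k}\sum_{|\alpha|=k}\frac{c_\alpha^2\alpha!}{k!}\le\Bigl(\frac{2\sigma^2}N\Bigr)^k\sum_{|\alpha|=k}c_\alpha^2\alpha!. \tag{4.11}$$

The monomials $\zeta^\alpha$ are orthogonal, and
$$E|\zeta^\alpha|^2=\frac{\alpha!\,(p-1)!}{(p-1+|\alpha|)!}$$
[Rudin (1980), Propositions 1.4.8 and 1.4.9]. With $\lambda=\rho^2/(p+D)$, it follows that
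$$E|Q(\mu+\rho\zeta)|^2\ge\sum_\alpha c_\alpha^2\alpha!\,\lambda^{|\alpha|},\qquad E|\nabla Q(\mu+\rho\zeta)|^2\ge\sum_\alpha|\alpha|\,c_\alpha^2\alpha!\,\lambda^{|\alpha|-1}.$$
Since $2\sigma^2/N=\kappa\lambda$, summing (4.11) over $k\ge0$ and over $k\ge2$ gives the two assertions. ∎

We now complete the proof of the theorem. Put $Q=a^\top S$, $\hat Q=a^\top\hat S$ and $q=\nabla Q(\mu)$. Then
$$-h^{-1}a^\top(\hat\theta-\theta)=q^\top(\bar W-\mu)+\xi, \tag{4.12}$$
where
$$\xi=\{Q(\mu)-a^\top w\}+\{\mathcal UQ-Q(\mu)-q^\top(\bar W-\mu)\}+\mathcal U(\hat Q-Q).$$

Apply Lemma 4.3 with $\sigma^2=C/h$ and $\rho=b_0/4$, so that $\kappa\le C(p+D)/(nh)\le1$. The first term of $\xi$ is bounded by (4.7). For the second, (4.6) and Cauchy's estimate give $|\nabla Q|\le C$ on the ball of radius $b_0/2$. For the third, use the first assertion of Lemma 4.3 conditionally on $\hat Q$, and then (4.6). The result is
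$$E\xi^2\le CH^{2s}+\frac C{nh}\Bigl\{\frac{p+D}{nh}+(\log n)^{-1/2}\Bigr\}. \tag{4.13}$$
Also $E\{q^\top(\bar W-\mu)\}^2\le C/(nh)$. The theorem follows from Chebyshev's inequality. ∎

**4.3. Proof of Theorem 3.3.** The assumptions imply that $H^{2s}=o\{(nh)^{-1}\}$ and $(p+D)/(nh)\to0$. By Theorem 3.1(i), there is a sequence $\varepsilon_n\to0$ such that $|w|\le\varepsilon_n$ with probability tending to 1. Condition on such a pilot.

By (4.13), $\xi=o_p\{(nh)^{-1/2}\}$. By (4.8), $|q-J^{-1}a|\to0$. Lemma 4.1(a) then gives
$$h\operatorname{var}(q^\top W)=\|K\|^2a^\top J^{-1}a+o(1),$$
which is bounded away from zero and infinity. The fourth-moment Lyapunov ratio of $q^\top(\bar W-\mu)$ is $O\{(nh)^{-1}\}$. Hence (4.12) gives asymptotic normality, with variance $\|K\|^2a^\top J^{-1}a\,h/N$.

Finally, Cauchy's formula along the complex line through $a$, together with (4.6), gives $E|a^\top\{\hat G-S'(0)\}a|^2\to0$. By (4.8), $a^\top\hat Ga-a^\top J^{-1}a\to0$ in probability. ∎

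**4.4. Proof of Theorem 3.4.** *Part* (i). By rotation, we may take $a$ to be a coordinate vector. Let $U$ be uniform on $[0,1]$ and the intercept be zero. Let the slopes be $\delta\omega_j$, where the $\omega_j$ are independent random signs and $\delta=(p-1)^{1/2}/(50n)$. Put $\sigma=\delta(p-1)^{1/2}$.

Compare the law of $Y$ given $X$ and $\theta$ with the density
$$(1+2\sigma)^{-1}\exp\{-\operatorname{dist}(y,[-1,0])/\sigma\}.$$
The Kullback–Leibler divergence is at most $2\sigma+(X^\top\theta)^2/(2\sigma)$, which has mean $5\sigma/2$. So the mutual information between $\omega$ and the data is at most $5n\sigma/2$. By independence and symmetry of the signs, that between any one sign and the data is at most $5n\sigma/\{2(p-1)\}=1/20$.

By Pinsker's inequality, the two laws of the data given that sign are within total variation distance $10^{-1/2}<1/3$. Any guess of the sign is therefore wrong with probability at least $1/3$. This proves (i).

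*Part* (ii). Put
$$\ell=\frac p{100n},\qquad\sigma=\frac\ell{\log n},\qquad k=\lceil\log n\rceil,\qquad\nu=\lceil s\rceil .$$

*Step 1: Densities with different endpoints and equal moments.* Give the polynomials of degree at most $k$ the norm $\|\pi\|_*^2=\int_0^1\pi(t)^2(1-t)^\nu dt$, and write $\|\pi\|_\infty$ for the supremum on $[0,1]$. Markov's inequality, $\|\pi'\|_\infty\le2k^2\|\pi\|_\infty$, has two consequences. First, $|\pi|\ge\|\pi\|_\infty/2$ on an interval of length $1/(4k^2)$, so that $\|\pi\|_\infty\le Ck^{\nu+1}\|\pi\|_*$. Second, $|\pi(t)|\le e^2\|\pi\|_\infty$ for $|t|\le k^{-2}$, by Taylor expansion.

Hence, for $|d|\le\sigma k^{-2}$, the functional $\pi\mapsto\frac12\int_0^{d/\sigma}\pi$ is represented in this inner product by a polynomial $\pi_d$ with $\|\pi_d\|_\infty\le Ck^{2\nu+2}|d|/\sigma$. Define
$$\psi_d(u)=\pi_d(u/\sigma)(1-u/\sigma)^\nu I(0\le u\le\sigma).$$
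By Markov's inequality again, its $C^s[0,1]$ norm is at most $Ck^{4\nu+2}|d|\sigma^{-1-s}$. This is at most $1/4$ when
$$|d|\le d_0=c\sigma^{1+s}k^{-4\nu-2}.$$
For such $d$, put
$$g_d(t)=\tfrac12I(-d\le t\le2)-\psi_d(t+d).$$
The function $g_d-g_0$ is bounded by 1 and supported in $[-2\sigma,2\sigma]$. By construction, its moments of orders $0,\dots,k$ vanish. So $g_d$ is a probability density, and $u\mapsto g_d(u-d)$ is an error density satisfying (C).

The Fourier transform of $g_d-g_0$ at frequency $x$ is at most $4\sigma(2\sigma|x|)^{k+1}/(k+1)!$ in modulus. If $\varphi$ denotes the $N(0,\sigma^2/4)$ density, Fourier inversion gives, uniformly in $|d|\le d_0$,
$$\sup_t|(g_d-g_0)*\varphi(t)|\le C4^k\{(k+1)!\}^{-1/2}=o(n^{-1}). \tag{4.14}$$

*Step 2: Two hypotheses.* Let $\mathcal V$ be the space of vectors that are orthogonal to $a$ and have first coordinate zero. Its dimension is $p'\ge p-2$. Let $\vartheta$ be a centered Gaussian vector in $\mathcal V$, with covariance $\sigma^2/p'$ times the identity. Put
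$$\delta=d_0/\log n,\qquad d(x)=\delta\,a^\top x\,I(|a^\top x|\le\log n).$$
Under hypothesis 0, $\theta=\vartheta$ and $U$ has density $g_0$. Under hypothesis 1, $\theta=\vartheta+\delta a$ and $U-d(X)$ has conditional density $g_{d(X)}$. The two values of $a^\top\theta$ are $0$ and
$$\delta\ge c(p/n)^{1+s}(\log n)^{-5s-8}.$$
For the intercept, $d(X)=\delta$, so $U$ is independent of $X$. It suffices to show that the total variation distance between the two laws of the data tends to zero.

Write $e_i=X_i^\top\vartheta$. Given $\vartheta$, it is $N(0,|\vartheta|^2)$, and $P(|\vartheta|>2\sigma)\le e^{-p'/2}$. Since $p\ge\log^2n$,
$$P(|e_i|>\ell-2\sigma)+P(|a^\top X_i|>\log n)=o(n^{-1}). \tag{4.15}$$
Outside these two events, $-Y_i$ has conditional density $t\mapsto g_{d_i}(t+e_i)$. Here $d_i=0$ under hypothesis 0, and $d_i=d(X_i)$ under hypothesis 1. This density equals $1/2$ on $(\ell,2-\ell)$, and it places the remaining mass $\ell$ on
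$$\Lambda=[-\ell,\ell]\cup[2-\ell,2+\ell].$$

*Step 3: Reduction to the observations near the edges.* By (4.15), each law of the data changes by $o(1)$ if it is generated as follows. Draw the $X_i$ and $\vartheta$. Independently, put each index into a set $\mathcal I$ with probability $\ell$. For $i\notin\mathcal I$, draw $-Y_i$ uniformly from $(\ell,2-\ell)$. For $i\in\mathcal I$, draw it from the density $g_{d_i}(\cdot+e_i)/\ell$ on $\Lambda$ if $|e_i|\le\ell-2\sigma$, and uniformly from $\Lambda$ otherwise. Only the responses with $i\in\mathcal I$ now depend on the hypothesis.

With probability tending to 1, $|\mathcal I|\le p'/16$. The projections of the $X_i$ on $\mathcal V$ are standard Gaussian and independent of $\mathcal I$. By (F2), with probability tending to 1, the covariance matrix of $(e_i)_{i\in\mathcal I}$ given the design and $\mathcal I$ is at least $\sigma^2/4$ times the identity. We may then write $e_i=e_i'+e_i''$, where the $e_i''$ are independent with density $\varphi$, and are independent of $e'$.

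Given the design, $\mathcal I$ and $e'$, the responses are independent. The two conditional densities of the $i$th response differ on $\Lambda$ by at most
$$\ell^{-1}\Bigl\{\sup_t|(g_{d(X_i)}-g_0)*\varphi(t)|+P(|e_i|>\ell-2\sigma\mid e')\Bigr\}.$$
The set $\Lambda$ has length $4\ell$. Integrate over it, sum over $i$ and take expectations. By (4.14) and (4.15), the total variation distance is $o(1)$, uniformly in $p$ and $a$. ∎

**4.5. Proofs of the corollaries.** The upper bound in Corollary 3.5 is Theorem 3.2, with $nh/p$ and $t$ equal to large constants. The lower bound follows from Theorem 3.4, on noting that the first term dominates when $p<\log^2n$. The remaining assertions come from comparing the two terms.

For Corollary 3.6, take $h=(p/n)(\log n)^{2/(1+s)}$. Then $nh/p\to\infty$ and $(h/n)^{1/2}+h^{1+s}\log^{2s}n=o(n^{-1/2})$. Split the sample into halves, and average $X_i^\top\hat\theta-Y_i$ over all $i$, computing $\hat\theta$ from the half that does not contain $i$. The mean of the covariates in each half has norm $O_p(1)$ and is independent of the estimator applied to it. By Theorem 3.2, the average is $\bar U+o_p(n^{-1/2})$.

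For the converse, use the two hypotheses of Section 4.4 for the intercept. Since $g_\delta$ and $g_0$ have the same mean, $E(U)$ equals $1$ under hypothesis 0 and $1+\delta$ under hypothesis 1. In the stated range $n^{1/2}\delta\to\infty$, while the total variation distance tends to zero. ∎
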